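# Recurrent Neural Networks Are Universal Approximators Because They Separate Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNNs) in state space form are a standard model of open dynamical systems. A theorem of Schäfer and Zimmermann [1] states that, on a finite time horizon, they approximate every such system with a measurable state transition and a continuous output map. The usual proofs start from the approximation theorem for feedforward networks and then make the RNN imitate the state transition or store its inputs. We give a short proof which needs neither construction and does not assume the feedforward theorem. The net inputs of recurrent neurons form a vector space, and this space distinguishes any two input histories. Both facts are exact, so no error has to be followed through time. The only results used without proof are the theorems of Stone-Weierstrass and Lusin.

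## 1 Introduction

A recurrent neural network (RNN) in state space form updates its state by an affine map followed by a sigmoid, and its output is linear in the state. Schäfer and Zimmermann [1] derived the universal approximation property of this model from the feedforward theorem of Hornik, Stinchcombe, and White [2]. The proofs known to us, for this result and its close relatives, follow three routes.

The first route *imitates the state transition*. It is taken in [1], earlier by Sontag [3], and in continuous time by Funahashi and Nakamura [4]. Even in its shortest form, with state and output approximated together, it needs the feedforward theorem, a compact neighborhood of the reachable states, an induction which keeps the perturbed trajectory close to the true one, and a change of state variables. That induction relies on the continuity of the transition, so measurable transitions require a further argument.

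The second route *stores the inputs* and applies the feedforward theorem to the memory. It is used by Lo [5] and, in a particularly short form, by Bishop and Bonilla [6, Theorem 1], who build a counter and a shift register from rectified linear units. These units copy bounded signals exactly. With a general sigmoid the copies are approximate, and their errors again have to be controlled over time. Closely related is the result of Hammer [7] that recurrent networks approximate measurable functions of sequences in probability.

The third route *separates input histories*. In the work of Boyd and Chua [8] and of Maass, Natschläger, and Markram [9] this gives universal models with a nonlinear readout. Grigoryeva and Ortega [10] and, recently, Álvarez-López, Ortega, and Rossmannek [11] reach RNNs with a linear or affine readout, in the setting of an infinite past with fading memory. They apply the Stone-Weierstrass theorem to an auxiliary class of systems and then approximate the auxiliary system by a network.

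Our proof takes the idea of separation from the third route and applies it to the net inputs of the RNN's own neurons. One operation, appending a neuron, supplies both the memory and the nonlinearity, so no auxiliary system is needed. We have not found this argument in the literature. The contribution is the proof, and we do not claim the theorem or the lemma of section 3 as new.

We first describe systems and networks as functions of their history (sec. 2). We then prove a lemma on a single hidden layer (sec. 3) and deduce the theorem for RNNs (sec. 4). A summary closes the paper (sec. 5).

## 2 Open Dynamical Systems, RNNs, and Histories

An open dynamical system with inputs $u_t\in\mathbb R^I$, states $s_t\in\mathbb R^J$, and outputs $y_t\in\mathbb R^n$ is given by an initial state $s_1$ and the equations

$$s_{t+1}=g(s_t,u_t),\qquad y_t=h(s_t). \tag{1}$$

Throughout, measurable means Borel-measurable, as in [1], and $|\cdot|$ is the maximum norm.

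**Definition 1.** *A sigmoid is a nondecreasing function $f:\mathbb R\to\mathbb R$ with finite limits $\alpha<\beta$ at $-\infty$ and $+\infty$. It acts on vectors component-wise.*

We fix a continuous sigmoid $f$. It need not be differentiable or strictly increasing.

**Definition 2.** *An RNN is a system of the form*

$$\tilde s_{t+1}=f(A\tilde s_t+Bu_t-\theta),\qquad \tilde y_t=C\tilde s_t, \tag{2}$$

*with a state $\tilde s_t$ of any finite dimension, started at $\tilde s_1=f(Es_1-\eta)$. The matrices $A,B,C,E$ and the vectors $\theta,\eta$ do not depend on $t$.*

Equation (2) is the class $RNN^{I,n}(f)$ of [1], where the choice of $\tilde s_1$ is left implicit. If $s_1$ is fixed, then $\tilde s_1$ is just a fixed vector. The formula for $\tilde s_1$ lets one network serve many initial states.

**Definition 3.** *A history of length $t\ge1$ is a tuple $(s_1,u_1,\dots,u_{t-1})$ in $X_t:=\mathbb R^J\times(\mathbb R^I)^{t-1}$. Let $X$ be the topological disjoint union of the spaces $X_t$.*

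Every history is either an initial state $s$ or a pair $(x,u)$ of a shorter history and an input. The output $y_t$ of the system is a function of the history of length $t$, which defines a map $Y:X\to\mathbb R^n$. On each $X_t$ this map is a finite composition built from $g$ and $h$. It is therefore measurable if $g$ and $h$ are measurable, and continuous if they are continuous.

In the same way the state of an RNN is a continuous function $\sigma$ on $X$, determined by

$$\sigma(s)=f(Es-\eta),\qquad \sigma(x,u)=f(A\sigma(x)+Bu-\theta). \tag{3}$$

The task is to approximate $Y$ by $C\sigma$. Since $X$ contains histories of all lengths, this treats all time steps at once.

## 3 Universal Approximation by One Hidden Layer

A family of functions *separates points* if, for any two distinct points, one of its members takes different values at them. We use two classical results.

**Stone-Weierstrass theorem** [12, Theorem 4.45]. *Let $K$ be a compact Hausdorff space and $\mathcal C(K)$ the algebra of continuous real functions on $K$. A subalgebra which contains the constants and separates points is uniformly dense in $\mathcal C(K)$.*

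**Lusin's theorem** [13, Theorem 17.12]. *Let $\nu$ be a Borel probability measure on $\mathbb R^d$, let $G:\mathbb R^d\to\mathbb R^n$ be measurable, and let $\delta>0$. Then there is a compact set $K$ with $\nu(K)>1-\delta$ such that the restriction of $G$ to $K$ is continuous.*

Versions of the next lemma are due to Stinchcombe [14] and to Cuchiero, Schmocker, and Teichmann [15]. The use of exponentials appears in Diaconis and Shahshahani [16], and a staircase of sigmoids appears in [2]. We include the full proof.

**Lemma 1.** *Let $K$ be a compact Hausdorff space, and let $\mathcal P\subseteq\mathcal C(K)$ be a vector space which contains the constants and separates points. Then the linear span of $\{f\circ p: p\in\mathcal P\}$ is uniformly dense in $\mathcal C(K)$.*

*Proof.* The span contains the constants, so we may replace $f$ by $(f-\alpha)/(\beta-\alpha)$ and assume that its limits are $0$ and $1$. Since $e^pe^q=e^{p+q}$, the functions $e^p$ with $p\in\mathcal P$ span an algebra, which is dense by the Stone-Weierstrass theorem. It remains to approximate a single function $e^p$.

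Let $\delta>0$. Choose an integer $N\geq1$ with $e^p\le N\delta$ on $K$, and put $c_k=\log(k\delta)$ for $k=1,\dots,N$. Choose $r>0$ such that the intervals $(c_k-r,c_k+r)$ are disjoint, and $\lambda>0$ such that $f(-\lambda r)\le 1/N$ and $f(\lambda r)\ge1-1/N$.

At any point of $K$, the value $f(\lambda(p-c_k))$ is within $1/N$ of the indicator of $p\ge c_k$, except for at most one $k$, for which it is within $1$. The $N$ indicators add up to $\lfloor e^p/\delta\rfloor$. Hence

$$\Big|\,e^p-\delta\sum_{k=1}^N f\big(\lambda(p-c_k)\big)\Big|\le3\delta\quad\text{on }K, \tag{4}$$

and each $\lambda(p-c_k)$ belongs to $\mathcal P$. q. e. d.

## 4 Universal Approximation Theorem for RNNs

Theorem 2 of [1] asserts approximation with arbitrary accuracy without naming a metric. That paper introduces two notions: approximation in probability for measurable functions, and uniform approximation on compact sets for continuous ones. We prove the theorem for both. Remark 1 shows that the distinction is necessary.

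**Definition 4.** *Let $\mathcal N$ be the set of all functions $c\cdot\sigma:X\to\mathbb R$, where $\sigma$ is the state of some RNN (eq. 3) and $c$ is a vector. Let $\mathcal P$ be the set of all functions $p:X\to\mathbb R$ of the form*

$$p(s)=a(s),\qquad p(x,u)=F(x)+b(u), \tag{5}$$

*where $F\in\mathcal N$, and $a:\mathbb R^J\to\mathbb R$ and $b:\mathbb R^I\to\mathbb R$ are affine.*

Thus $\mathcal N$ consists of the scalar outputs of RNNs, and $\mathcal P$ of the net inputs which a neuron can receive.

**Theorem 1. (Universal Approximation Theorem for RNNs)** *Let $g:\mathbb R^J\times\mathbb R^I\to\mathbb R^J$ and $h:\mathbb R^J\to\mathbb R^n$ be measurable. Let $f$ be a continuous sigmoid, $T\in\mathbb N$, and $\varepsilon>0$.*

*(a) For every Borel probability measure $\mu$ on the space $X_T$ of initial states and input sequences, there is an RNN such that*

$$|y_t-\tilde y_t|<\varepsilon\quad\text{for all }t=1,\dots,T \tag{6}$$

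*holds with $\mu$-probability greater than $1-\varepsilon$.*

*(b) If $g$ and $h$ are continuous, then for every compact set $D\subset X_T$ there is an RNN such that (6) holds everywhere on $D$.*

*Proof.* We verify the hypotheses of lemma 1 in two steps and then apply it.

*Step 1: $\mathcal N$ and $\mathcal P$ are vector spaces, and $f\circ p\in\mathcal N$ for every $p\in\mathcal P$.*

Finitely many RNNs running side by side form one RNN: take $A$ block diagonal and stack $B,\theta,E,\eta$. Hence $\mathcal N$ is a vector space, and any $n$ of its elements are the output components of a single RNN. By (5), $\mathcal P$ is then a vector space of continuous functions which contains the constants.

Now let $p$ be as in (5), with $F=c\cdot\sigma$. Append to the network of $\sigma$ one neuron which starts at $f(a(s))$, receives $c\cdot\sigma(x)+b(u)$, and feeds no neuron. The enlarged network is again of the form (3), and its state is $(\sigma,f\circ p)$. So $f\circ p\in\mathcal N$.

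*Step 2: $\mathcal P$ separates the points of $X$.*

Take two distinct histories. We use induction on the smaller of their lengths. In each case, the parts of (5) which are not mentioned are zero.

- If both are initial states, choose an affine $a$ which separates them. If exactly one is an initial state, choose $a=1$.
- If they are $(x,u)$ and $(x',u')$ with $u\ne u'$, choose an affine $b$ with $b(u)\ne b(u')$.
- Otherwise they are $(x,u)$ and $(x',u)$ with $x\ne x'$. By induction there is $q\in\mathcal P$ with $q(x)\ne q(x')$. Replacing $q$ by $\lambda q+\kappa$ with $\lambda,\kappa\in\mathbb R$, we can prescribe these two values freely. As $f$ is not constant, we can arrange that $f(q(x))\ne f(q(x'))$. Choose $F=f\circ q$, which lies in $\mathcal N$ by step 1.

*Application of lemma 1.* Suppose that $K_t\subset X_t$, $t=1,\dots,T$, are compact sets such that the restriction of $Y$ to each of them is continuous. Then $K=K_1\cup\dots\cup K_T$ is compact, and the restriction of $Y$ to $K$ is continuous. Apply lemma 1 to the restrictions of $\mathcal P$ to $K$ and to each component of $Y$. By step 1 the $n$ approximants are the output components of one RNN. Thus

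$$|Y-C\sigma|<\varepsilon\quad\text{on }K_1\cup\dots\cup K_T. \tag{7}$$

Let $\pi_t:X_T\to X_t$ be the truncation of a history to length $t$. For (b), take $K_t=\pi_t(D)$. For (a), apply Lusin's theorem to $Y$ on $X_t$ and to the image of $\mu$ under $\pi_t$. This gives a set $K_t$ as above with $\mu(\pi_t\notin K_t)<\varepsilon/T$. With probability greater than $1-\varepsilon$ all $T$ truncations lie in $K$, and then (7) gives (6). q. e. d.

**Remark 1.** For measurable $g$, uniform approximation is in general impossible, even if $h$ is continuous. Let $I=J=n=1$, $s_1=0$, and $h(s)=s$, and let $g(s,u)$ be $1$ for $u>0$ and $0$ otherwise. Then $y_2$ jumps by $1$ at $u_1=0$, whereas $\tilde y_2$ is continuous in $u_1$. The uniform error over $u_1\in[-1,1]$ is therefore at least $1/2$. For the same reason, the uniform estimate (13) in [1] cannot hold for every measurable $g$.

The proof above covers every compact set $D$ on which uniform approximation is possible at all. Indeed, on such a set $Y$ is a uniform limit of continuous functions on each $\pi_t(D)$, so these sets satisfy the hypothesis of (7).

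**Remark 2.** The construction in [1] also recovers the state $s_t$ approximately as a linear function of the network state. This follows from theorem 1 applied to the output map $s\mapsto(h(s),s)$.

**Remark 3.** For $T=1$ the network output is $Cf(Es_1-\eta)$. Theorem 1 therefore contains the feedforward theorem of [2] for continuous sigmoids, in both its uniform and its measurable form. Lemma 1 and Lusin's theorem amount to a standard proof of that special case. Recurrence adds only steps 1 and 2, which contain no estimate, and a union bound.

## 5 Conclusion

We proved the universal approximation theorem of [1] for every continuous sigmoid, every measurable state transition, and every finite horizon. For approximation in probability, the continuity of the output map turned out to be unnecessary.

The recurrent connections only have to tell two given histories apart, and appending one neuron per time step achieves this. The proof therefore needs no perturbed trajectory, no tolerances chosen step by step, no change of state variables, and no shift register or counter. The dynamics enter only through the measurability or continuity of $Y$, which is why one argument serves both cases.

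Like the proof in [1], ours gives no bound on the number of neurons and no guarantee beyond time $T$. Results for an unbounded horizon rest on additional assumptions such as stability or fading memory [6,10,11].

## References

1. Schäfer, A.M., Zimmermann, H.G.: Recurrent neural networks are universal approximators. In: ICANN 2006, Part I. LNCS 4131, Springer (2006) 632–640
2. Hornik, K., Stinchcombe, M., White, H.: Multilayer feedforward networks are universal approximators. Neural Networks **2** (1989) 359–366
3. Sontag, E.D.: Neural nets as systems models and controllers. In: Proc. Seventh Yale Workshop on Adaptive and Learning Systems (1992) 73–79
4. Funahashi, K., Nakamura, Y.: Approximation of dynamical systems by continuous time recurrent neural networks. Neural Networks **6** (1993) 801–806
5. Lo, J.T.-H.: Synthetic approach to optimal filtering. IEEE Transactions on Neural Networks **5** (1994) 803–811
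6. Bishop, A.N., Bonilla, E.V.: Recurrent neural networks and universal approximation of Bayesian filters. In: AISTATS (2023). arXiv:2211.00335
7. Hammer, B.: On the approximation capability of recurrent neural networks. Neurocomputing **31** (2000) 107–123
8. Boyd, S., Chua, L.O.: Fading memory and the problem of approximating nonlinear operators with Volterra series. IEEE Transactions on Circuits and Systems **32** (1985) 1150–1161
9. Maass, W., Natschläger, T., Markram, H.: Real-time computing without stable states: A new framework for neural computation based on perturbations. Neural Computation **14** (2002) 2531–2560
10. Grigoryeva, L., Ortega, J.-P.: Echo state networks are universal. Neural Networks **108** (2018) 495–508
11. Álvarez-López, A., Ortega, J.-P., Rossmannek, F.: Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242 (2026)
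12. Folland, G.B.: Real Analysis: Modern Techniques and Their Applications. 2nd edn. Wiley, New York (1999)
13. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
14. Stinchcombe, M.B.: Neural network approximation of continuous functionals and continuous functions on compactifications. Neural Networks **12** (1999) 467–477
15. Cuchiero, C., Schmocker, P., Teichmann, J.: Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303 (2023)
16. Diaconis, P., Shahshahani, M.: On nonlinear functions of linear combinations. SIAM Journal on Scientific and Statistical Computing **5** (1984) 175–191
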